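# TRAPPED AT THE CORNER: SPURIOUS LIMITS OF LOGARITHMIC BARRIER METHODS FOR RELAXED MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Schwartz showed that their L-shaped relaxation of a mathematical program with equilibrium constraints (MPEC) can lose even C-stationarity when the subproblems are solved inexactly. We show that such limits attract the logarithmic barrier method, and we determine how much a different NCP-function can help. Suppose that the gradient of the NCP-function is locally Lipschitz, is nonzero on the two open edges of the L, and grows along them near the corner at a rate of at least $\sigma$ times its Lipschitz constant. Put $\kappa=\sigma/(1+\sqrt{2-2\sigma^2})$. Then a nondegenerate minimizer of the tightened program is a limit of local minimizers of the barrier function whenever each biactive multiplier pair is positive, or has a positive entry smaller than $\kappa$ times the modulus of its negative entry. This holds however the relaxation parameter $t$ and the barrier parameter tend to zero. The constant is sharp: an explicit function excludes all larger ratios, under MPEC-MFCQ and with tolerances $o(t)$. For rotation invariant random strictly convex quadratic problems with $q$ pairs and barrier parameters $o(t)$, the expected number of limits is exactly $(5/4)^q$ for the relaxation by Scholtes, $(3/2)^q$ for the original L-shaped relaxation, and $(7/4)^q$ for the one by Kadrani et al. The expected number of local minimizers is $(5/4)^q$.

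**Key Words:** Mathematical programs with complementarity constraints; Inexact relaxation methods; Barrier methods; NCP-functions; C-stationarity; Weak stationarity; Lower bounds.

## 1 Introduction

The subject of this paper is the *mathematical program with equilibrium constraints* (MPEC)

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G_i(x)\perp H_i(x)\ge0\quad\forall i=1,\dots,q,\tag{1}$$

with continuously differentiable data on $\mathbb R^n$. A relaxation method replaces (1) by nonlinear programs depending on a parameter $t\downarrow0$. We deal with

- the relaxation by Scholtes [15],
- the relaxation by Kadrani, Dussault, and Benchakroun [5],
- the L-shaped relaxation by Kanzow and Schwartz [6].

Under suitable constraint qualifications, limits of exact KKT-points are C-stationary for the first method and M-stationary for the other two. Experiments nevertheless favour the first [4, 13]. Kanzow and Schwartz [7] proposed an explanation: with approximate KKT-points, the first method keeps its guarantee, while the other two may reach points that are not even C-stationary.

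Later work has changed the notion of an approximate solution or the type of subproblem. Dussault et al. [2] recover M-stationarity from a stronger form of approximate stationarity. Lämmel and Shikhman [8] relate the difficulty to Fritz John points at the corner of the L, and they replace the smooth constraint by a disjunctive one. The counterexamples in [6, 7, 8], however, are sequences chosen by hand. They do not say whether a solver is drawn to such sequences, whether second-order conditions exclude them, or how much depends on the NCP-function that describes the L.

We answer these questions for the logarithmic barrier method and for the class of $\sigma$-regular NCP-functions (Definition 4.1). These functions have a locally Lipschitz gradient that grows linearly along the edges near the corner, and $\sigma\in(0,1]$ is the ratio of the growth rate to the Lipschitz constant. The function from [6] has $\sigma=1$. The decisive quantity is

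$$\kappa=\kappa(\sigma):=\frac{\sigma}{1+\sqrt{2-2\sigma^2}}\in(0,1].\tag{2}$$

For every $\sigma$-regular function, local minimizers of the barrier function converge to nondegenerate minimizers of the tightened program whose biactive multipliers have opposite signs and any ratio below $\kappa$ (Theorem 4.4). These points have feasible descent directions and are not C-stationary. Exact feasibility, second-order information, and smaller tolerances do not remove them.

Conversely, we construct a $\sigma$-regular function for which no larger ratio occurs, under MPEC-MFCQ and with tolerances $o(t)$ (Theorem 5.2). For $\sigma=1$ it is the function from [6]. Hence the conclusion of weak stationarity in [7, Theorem 7.3] can be strengthened for such tolerances, and we find exactly how far. We also give two-variable problems on which path following and a damped Newton method are trapped, and we count the limits in a random model.

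Failures of interior-point methods by other mechanisms are known from [10, 16]. The good behaviour of barrier methods on the relaxation by Scholtes is essentially known, cf. [11, 15], and is included for comparison. Our proofs borrow three ideas: the localization of barrier minimizers from [3], the quadratic envelopes used for extending functions with Lipschitz gradient, cf. [9], and the symmetry argument from the average-case analysis of the simplex method, cf. [1].

Section 2 collects definitions, and Section 3 treats the relaxation by Scholtes. Sections 4 and 5 contain the lower bound and its sharpness. The examples follow in Section 6, the counting result in Section 7, and some remarks on the scope in Section 8.

As for notation, $\|\cdot\|$ is the Euclidean norm and $\partial_a$ is the partial derivative with respect to $a$.

## 2 Preliminaries

### 2.1 Barrier Problems for Standard Nonlinear Programs

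Consider the program $\min f(x)$ s.t. $c_j(x)\le0$ $(j=1,\dots,N)$, $h(x)=0$. As in [7], a point $x$ is *$\varepsilon$-stationary* if there are multipliers with

$$\Big\|\nabla f(x)+\sum_j\lambda_j\nabla c_j(x)+\sum_i\mu_i\nabla h_i(x)\Big\|_\infty\le\varepsilon,\qquad \|h(x)\|_\infty\le\varepsilon,$$

and $c_j(x)\le\varepsilon$, $\lambda_j\ge-\varepsilon$, $|\lambda_jc_j(x)|\le\varepsilon$ for all $j$.

For $\tau>0$, the *barrier problem* is to minimize

$$B(x):=f(x)-\tau\sum_j\log(-c_j(x))$$

over the *strictly feasible* points, i.e. those with $c(x)<0$ and $h(x)=0$. A local minimizer at which the $\nabla h_i$ are linearly independent is $\tau$-stationary, with $\lambda_j=-\tau/c_j(x)$. It satisfies every KKT condition exactly except complementarity.

If $f$ is convex and the constraints are affine, weak duality shows that a minimizer $x$ of $B$ satisfies

$$f(x)\le f(x')+N\tau\quad\text{for all feasible }x'.\tag{3}$$

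### 2.2 Stationarity for MPECs

Let $x^*$ be feasible for (1), and let $I_g$ be the set of active inequalities. The sets $I_{00}$, $I_{+0}$, $I_{0+}$ contain those $i$ for which, at $x^*$, we have $G_i=H_i=0$, $G_i>0$, and $H_i>0$, respectively.

*MPEC-LICQ* requires linear independence of the gradients at $x^*$ of all $h_i$ and of all $g_i,G_i,H_i$ that vanish there. *MPEC-MFCQ* only excludes those nontrivial vanishing combinations in which the $\nabla g_i(x^*)$ have nonnegative coefficients.

The point $x^*$ is *weakly stationary* if

$$\nabla f(x^*)+\sum_{I_g}\lambda_i\nabla g_i(x^*)+\sum_i\mu_i\nabla h_i(x^*)-\sum_{I_{00}\cup I_{0+}}\gamma_i\nabla G_i(x^*)-\sum_{I_{00}\cup I_{+0}}\nu_i\nabla H_i(x^*)=0$$

for some multipliers with $\lambda\ge0$.

**Definition 2.1** Let $K\subseteq\mathbb R^2$ be a cone. A weakly stationary point is *$K$-stationary* if its multipliers can be chosen with $(\gamma_i,\nu_i)\in K$ for all $i\in I_{00}$.

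Strong, M-, and C-stationarity correspond to $\mathbb R^2_+$, to $\mathbb R^2_+\cup\{\gamma\nu=0\}$, and to $\{\gamma\nu\ge0\}$. For $\kappa\in[0,1]$ we add the cones

$$C_\kappa:=\mathbb R^2_+\cup\{\gamma+\kappa\nu\le0,\ \kappa\gamma+\nu\le0\},$$

$$T_\kappa:=\{\gamma>0,\ \nu>0\}\cup\{0<\gamma<-\kappa\nu\}\cup\{0<\nu<-\kappa\gamma\}.$$

Thus $C_0$-stationarity is C-stationarity, and $C_\kappa=\overline{T_\kappa}\cup\{\gamma<0,\nu<0\}$ for $\kappa>0$.

Under MPEC-LICQ we use *adapted coordinates*. The functions

$$h_i,\qquad s_i:=-g_i\ (i\in I_g),\qquad a_i:=G_i\ (i\in I_{00}\cup I_{0+}),\qquad b_i:=H_i\ (i\in I_{00}\cup I_{+0})$$

can be completed by a vector $w$ of affine functions to a local coordinate system with origin $x^*$, which is as smooth as the data. We set $h=0$ and write $F$ for the objective in the remaining coordinates. Weak stationarity then means $\nabla_wF(0)=0$ and $\partial_{s_i}F(0)\ge0$. The multipliers are $\lambda_i=\partial_{s_i}F(0)$, $\gamma_i=\partial_{a_i}F(0)$, and $\nu_i=\partial_{b_i}F(0)$.

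The next definition fixes what we mean by a nondegenerate minimizer of the tightened program.

**Definition 2.2** A weakly stationary point $x^*$ is a *tight minimizer* if MPEC-LICQ holds, $\lambda_i>0$ for all $i\in I_g$, and $x^*$ is a strict local minimizer of $f$ on the set where $h$ and all $s_i,a_i,b_i$ vanish.

A tight minimizer need not be a local minimizer of (1). If $\nu_i<0$ for some $i\in I_{00}$, then increasing $b_i$ is feasible and decreases $f$ to first order.

## 3 The Relaxation by Scholtes

Here the complementarity constraints become $G_i\ge0$, $H_i\ge0$, $G_iH_i\le t$. The following result is a barrier version of the second-order theory in [15]; see also [11].

**Theorem 3.1** *Let the data be twice continuously differentiable, let $t_k,\tau_k\downarrow0$, and let $x^k$ be local minimizers of the corresponding barrier problems. If $x^k\to x^*$ and MPEC-LICQ holds at $x^*$, then $x^*$ is M-stationary.*

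**Proof:** The limit is clearly feasible. For $i\notin I_{00}$, replace the adapted coordinate $a_i$ or $b_i$ by $G_iH_i$, which only rescales its gradient at $x^*$. Then

$$B=F_k-\tau_k\sum_{I_g}\log s_i-\tau_k\sum_{i=1}^q\log\big(G_iH_i(t_k-G_iH_i)\big),$$

where $F_k$ includes the terms of the inactive $g_i$ and tends to $F$ in $C^2$ near the origin. At $x^k$ we have $\nabla_wF_k=0$ and $\partial_{s_i}F_k>0$, so $x^*$ is weakly stationary.

For $i\in I_{00}$, both sums are constant along the curve $\zeta\mapsto(a_ie^\zeta,b_ie^{-\zeta})$. The first- and second-order conditions along this curve are

$$a_i\partial_{a_i}F_k=b_i\partial_{b_i}F_k,\qquad a_i\partial_{a_i}F_k+b_i\partial_{b_i}F_k+O(a_i^2+b_i^2)\ge0.$$

Since $a_i,b_i$ are positive and tend to zero, the first gives $\gamma_i\nu_i\ge0$, and the second excludes $\gamma_i,\nu_i<0$. $\square$

## 4 The L-Shaped Relaxation with a General NCP-Function

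We now consider the program $\mathrm{NLP}^\varphi(t)$ in which the complementarity constraints become

$$G_i(x)\ge0,\qquad H_i(x)\ge0,\qquad\varphi(G_i(x)-t,\,H_i(x)-t)\le0.$$

Its barrier problem is denoted by $\mathrm{BP}^\varphi(t,\tau)$. The choice in [6, 7] is

$$\varphi^{KS}(u,v):=\begin{cases}uv&\text{if }u+v\ge0,\\-\frac12(u^2+v^2)&\text{if }u+v<0.\end{cases}$$

**Definition 4.1** Let $\sigma\in(0,1]$. A function $\varphi:\mathbb R^2\to\mathbb R$ with locally Lipschitz gradient is *$\sigma$-regular* if

(a) $\varphi(u,v)$ has the same sign as $\min\{u,v\}$;

(b) $\nabla\varphi\ne0$ on the two open positive half-axes;

(c) on some ball around the origin, $\nabla\varphi$ has a Lipschitz constant $L>0$ such that $\|\nabla\varphi(z)\|\ge\sigma L\|z\|$ at all points $z$ of these half-axes in the ball.

The function $\varphi^{KS}$ is $1$-regular. The function $u|u|+v|v|-(u-v)^2$ from Mangasarian's family [12] is $\frac13$-regular, which gives $\kappa=\frac17$.

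By (a) and (b), the gradient of a $\sigma$-regular function vanishes at the origin and is a positive multiple of $\nabla\varphi^{KS}$ on the half-axes. All these functions therefore give the same feasible set and, up to rescaled multipliers, the same KKT-points. Hence the known result [7, Theorem 7.1] applies to each of them.

**Theorem 4.2** *Let $\varphi$ be $\sigma$-regular and $t_k\downarrow0$. If KKT-points of $\mathrm{NLP}^\varphi(t_k)$ converge to a point satisfying MPEC-MFCQ, then this point is M-stationary.*

The barrier problem behaves differently. The reason is a ray starting at the corner that a barrier minimizer avoids: for each point on it, there is a point on one fixed side with a smaller objective value and larger slacks in all three constraints. Scaling $\varphi$ only adds a constant to $B$, so we assume $L=1$ and write $\beta:=1-\sigma^2$.

**Lemma 4.3** *Let $\varphi$ be $\sigma$-regular with $L=1$.*

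*(a) For all sufficiently small $u\ge0$ and $y>0$,*

$$\sigma uy-\tfrac12\beta y^2\le-\varphi(u,-y)\le\min\{\tfrac12(u^2+y^2),\ y(u+y)\}.$$

*(b) For each $\rho\in(0,\kappa)$ there are $U>\rho$ and $Y\in(0,1)$ such that $\rho U+Y<1+\rho^2$ and*

$$\varphi(Uy,-Yy)<\varphi(\rho y,-y)\quad\text{for all sufficiently small }y>0.$$

**Proof:** (a) We have $\|\nabla\varphi(z)\|\le\|z\|$ near the origin. Integrating from $(0,0)$ and from $(u,0)$ gives the two upper bounds. For small $u'\ge0$ we have $\varphi(u',0)=0$ and $\nabla\varphi(u',0)=(0,m)$ with $m\ge\sigma u'$. The Lipschitz property yields

$$\varphi(u,-y)\le-\sigma u'y+\tfrac12\big((u-u')^2+y^2\big).$$

The choice $u'=u+\sigma y$ gives the lower bound.

(b) Put

$$D:=1+\rho^2,\qquad Y:=\frac{\sigma D}{2\sigma+\beta\rho},\qquad U:=\frac{D-Y}{\rho}.$$

Then $Y\le D/2<1$, hence $U>\rho$, and

$$\sigma UY-\tfrac12\beta Y^2=\frac{\sigma Y}{\rho}\cdot\frac D2.$$

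The inequality $\sigma Y>\rho$ is equivalent to $(\sigma-\rho)^2>2\beta\rho^2$, which follows from $\rho<\kappa$. Thus $\sigma UY-\frac12\beta Y^2>D/2$. Decreasing $U$ slightly preserves this inequality and $U>\rho$, and it gives $\rho U+Y<D$. By (a),

$$-\varphi(Uy,-Yy)>\tfrac12Dy^2\ge-\varphi(\rho y,-y).\qquad\square$$

The following is the main result. It requires no relation between $t$ and $\tau$.

**Theorem 4.4** *Let $\varphi$ be $\sigma$-regular, let $\kappa$ be given by (2), and let $x^*$ be a $T_\kappa$-stationary tight minimizer. Then, for all sufficiently small $t,\tau>0$, the problem $\mathrm{BP}^\varphi(t,\tau)$ has a local minimizer $x(t,\tau)$, and $x(t,\tau)\to x^*$ as $(t,\tau)\to(0,0)$.*

**Proof:** Definition 4.1 is symmetric in the two arguments of $\varphi$. For each $i$ separately, we may therefore exchange $G_i$ and $H_i$ together with these arguments. So assume that $I_{0+}=\emptyset$ and $\gamma_i>0$ for all $i\in I_{00}$. Let

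$$I_-:=\{i\in I_{00}\mid\nu_i<0\},\qquad\rho_i:=\gamma_i/|\nu_i|<\kappa\quad(i\in I_-),$$

and take $U_i,Y_i$ from Lemma 4.3 (b). Choose $\eta>0$ smaller than all $\lambda_i$ $(i\in I_g)$ and all positive biactive multipliers, and so small that

$$|\nu_i|(\rho_iU_i+Y_i-1-\rho_i^2)+\eta(U_i+1)<0\quad\forall i\in I_-.\tag{4}$$

We work in adapted coordinates on the set where $|s_i|,|a_i|,|b_i|,\|w\|\le r$. The radius $r>0$ is small and independent of $t$ and $\tau$. In particular, we take it so small that $w=0$ is the only minimizer of $F$ on this set when all other coordinates vanish. Write $u_i:=a_i-t$ and $y_i:=t-b_i$.

*Step 1: Separation of the harmless terms.* We have

$$B=F+\tau R-\tau\sum_{I_g}\log s_i-\tau\sum_{I_{00}}\big[\log a_i+\log b_i+\log(-\varphi(u_i,-y_i))\big],$$

where $R$ collects the terms of the inactive $g_i$ and of the pairs in $I_{+0}$.

Let $i\in I_{+0}$. For small $r$ and $t$, the value $G_i-t$ stays in a fixed compact subinterval of $(0,\infty)$, and strict feasibility of this pair means $0<b_i<t$. For $u$ in that interval, $\partial_u\varphi(u,0)=0$ and $\partial_v\varphi(u,0)>0$. Hence there are constants $c,C>0$ with

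$$|\partial_u\varphi(u,-y)|\le Cy,\qquad-\varphi(u,-y)\ge cy\quad\text{for small }y>0.$$

It follows that the partial derivatives of $R$ with respect to all coordinates other than $b_i$ $(i\in I_{+0})$ are bounded uniformly in $t$.

Put $\tilde F:=F+\tau R$. For small $r$ and $\tau$, the derivatives of $\tilde F$ with respect to $s_i$ and to $a_i,b_i$ $(i\in I_{00})$ then differ from $\lambda_i,\gamma_i,\nu_i$ by at most $\eta$.

*Step 2: A restricted problem.* Let $\Omega$ be the set of strictly feasible points with $s_i,a_i,b_i,\|w\|\le r$ and

$$y_i>0,\qquad u_i\ge\rho_iy_i\qquad\forall i\in I_-.\tag{5}$$

For small $t$ it contains the point with $s_i=t$, $a_i=2t$, $b_i=t/2$, $w=0$. At every point of $\overline\Omega\setminus\Omega$ some slack vanishes; note here that $y_i=0$ and $u_i\ge0$ imply $\varphi(u_i,-y_i)=0$. Thus $B$ tends to infinity at these points and has a minimizer $x(t,\tau)$ on $\Omega$. We show that none of the added restrictions is active there.

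*Step 3: The coordinates $s_i,a_i,b_i$ are $O(t+\tau)$.* Halving $s_i$ lowers $\tilde F$ by at least $(\lambda_i-\eta)s_i/2$ and raises the rest of $B$ by $\tau\log2$. Hence $s_i=O(\tau)$.

Let $i\in I_{00}$ and suppose that $u_i\ge2t/\sigma$. Then $0<y_i<t\le\sigma u_i/2$, so halving $u_i$ leaves the point in $\Omega$. Lemma 4.3 (a) gives

$$-\varphi(u_i,-y_i)\le2u_iy_i,\qquad-\varphi(u_i/2,-y_i)\ge\sigma u_iy_i/4.$$

Also $a_i$ shrinks by a factor of at most two. Minimality therefore implies

$$(\gamma_i-\eta)u_i/2\le\tau\log(16/\sigma).$$

Thus $a_i=O(t+\tau)$ in every case. The symmetric argument applies to $b_i$ for $i\in I_{00}\setminus I_-$. All other $b_i$ lie in $(0,t)$.

*Step 4: The inequalities (5) are strict.* Suppose that $u_i=\rho_iy_i$ for some $i\in I_-$. Replace $(u_i,y_i)$ by $(U_iy_i,Y_iy_i)$. Since $y_i<t$, the new point belongs to $\Omega$ for small $t$. By Lemma 4.3 (b), the three slacks $a_i$, $b_i$, and $-\varphi$ all increase. The change in $\tilde F$ is at most

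$$\big[\gamma_i(U_i-\rho_i)+\nu_i(1-Y_i)+\eta(U_i+1)\big]y_i,$$

which is negative by (4). This contradicts minimality.

*Step 5: Convergence of $w$.* Let $z$ denote all coordinates except $w$. Comparison with the point $(z,0)\in\Omega$ gives $F(z,w)\le F(z,0)+O(\tau)$. By Step 3, $z\to0$ as $(t,\tau)\to(0,0)$. Every accumulation point $\bar w$ of $w$ thus satisfies $F(0,\bar w)\le F(0,0)$, so $\bar w=0$.

Consequently $x(t,\tau)\to x^*$, and for small $t,\tau$ the set $\Omega$ contains all strictly feasible points near $x(t,\tau)$. This point is therefore a local minimizer of $\mathrm{BP}^\varphi(t,\tau)$. $\square$

The cone $T_\kappa$ is open. If the data are $C^2$ and $\nabla^2_{ww}F(0)$ is positive definite, the implicit function theorem therefore shows that the assumptions persist, at a nearby point, under $C^2$-small perturbations of the MPEC.

**Example 4.5** For $\rho>0$ consider

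$$\min\ \rho x_1-x_2\quad\text{s.t.}\quad x_2\le1,\quad0\le x_1\perp x_2\ge0.\tag{6}$$

The solution $(0,1)$ is the only C-stationary point. The origin is a tight minimizer with multipliers $(\rho,-1)$.

Let $\varphi$ be $\sigma$-regular and $0\le\kappa'<\rho<\kappa$. For arbitrary $t_k,\varepsilon_k\downarrow0$ and large $k$, the points $x(t_k,\varepsilon_k)$ are $\varepsilon_k$-stationary. They converge to the origin, which is not $C_{\kappa'}$-stationary. Hence no $\sigma$-regular function and no choice of positive tolerances can guarantee $C_{\kappa'}$-stationarity for any $\kappa'<\kappa$.

## 5 The L-Shaped Relaxation with an Optimal NCP-Function

To attain the constant $\kappa$, we join the two quadratic envelopes from Lemma 4.3 by a piece with straight level lines. Put $\xi:=\sqrt{2\beta}$ and $\theta:=\sigma+\xi/\kappa$. From $\sigma=(1+\xi)\kappa$ we obtain

$$\sigma\theta=1+\beta+\xi,\qquad1+\kappa\theta=(1+\xi)(1+\kappa^2).\tag{7}$$

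In particular, $\theta\ge1\ge\kappa$. For $u\ge v$ define

$$\varphi_\sigma(u,v):=\begin{cases}\sigma uv&\text{if }v\ge0,\\[2pt]\sigma uv+\frac12\beta v^2&\text{if }v<0,\ u\ge\theta|v|,\\[2pt]-\dfrac{(\kappa u-v)^2}{2(1+\kappa^2)}&\text{if }v<0,\ \kappa|v|\le u\le\theta|v|,\\[6pt]-\frac12(u^2+v^2)&\text{if }v<0,\ u\le\kappa|v|,\end{cases}$$

and set $\varphi_\sigma(u,v):=\varphi_\sigma(v,u)$ for $u<v$. Note that $\varphi_1=\varphi^{KS}$.

**Lemma 5.1** *The function $\varphi_\sigma$ is $\sigma$-regular, and its gradient is globally $1$-Lipschitz. Moreover:*

*(a) $-\nabla\varphi_\sigma$ takes its values in $D_\kappa:=\{\gamma+\kappa\nu\le0,\ \kappa\gamma+\nu\le0\}$.*

*(b) There is $c>0$ with $|\varphi_\sigma(z)|\ge c\|z\|\,|\min\{u,v\}|$ for all $z=(u,v)$.*

**Proof:** By symmetry, consider $u\ge v$. The four sectors are bounded by the rays through

$$(1,1),\quad(1,0),\quad(\theta,-1),\quad(\kappa,-1),\quad(-1,-1).$$

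By (7), adjacent formulas give the same gradients at these points, namely

$$(\sigma,\sigma),\quad(0,\sigma),\quad(1+\xi)(-\kappa,1),\quad(-\kappa,1),\quad(1,1).$$

By homogeneity and Euler's identity, gradients and values agree along the rays. So $\varphi_\sigma$ is $C^1$.

The four Hessians have the eigenvalues $\{\pm\sigma\}$, $\{1,-\sigma^2\}$, $\{0,-1\}$, and $\{-1\}$. Hence the gradient is $1$-Lipschitz. On the second sector, (7) gives $\varphi_\sigma\le-\frac12\sigma u|v|$. The sign condition is clear on the other sectors, and $\|\nabla\varphi_\sigma(u,0)\|=\sigma u$ for $u\ge0$. This proves $\sigma$-regularity.

The five gradients above lie in the convex cone $-D_\kappa$, and the gradient is linear on each sector. This proves (a).

On the first two sectors, $|\varphi_\sigma|\ge\frac12\sigma u|v|$ and $u\ge\|z\|/\sqrt2$. On the other two, $|\varphi_\sigma|/\|z\|^2$ is bounded away from zero. This proves (b). $\square$

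**Theorem 5.2** *Let $\varphi=\varphi_\sigma$, $t_k\downarrow0$, and $x^k\to x^*$.*

*(a) If $x^k$ is $\varepsilon_k$-stationary for $\mathrm{NLP}^\varphi(t_k)$ with $\varepsilon_k=o(t_k)$, and MPEC-MFCQ holds at $x^*$, then $x^*$ is $C_\kappa$-stationary.*

*(b) If the data are twice continuously differentiable, $x^k$ is a local minimizer of $\mathrm{BP}^\varphi(t_k,\tau_k)$ with $\tau_k=o(t_k)$, and MPEC-LICQ holds at $x^*$, then $x^*$ is $\overline{T_\kappa}$-stationary.*

**Proof:** (a) We first obtain weak stationarity as in [7]. The limit is feasible. Let $\lambda^k,\mu^k$ be the multipliers of $g,h$, and let $\hat\gamma_i^k,\hat\nu_i^k,\delta_i^k$ be those of the three constraints of pair $i$. Put

$$z_i^k:=(G_i(x^k)-t_k,\ H_i(x^k)-t_k),\qquad(\gamma_i^k,\nu_i^k):=(\hat\gamma_i^k,\hat\nu_i^k)-\delta_i^k\nabla\varphi(z_i^k).$$

For $i\in I_{+0}$, approximate complementarity gives $\hat\gamma_i^k\to0$. Moreover, $z_i^k$ eventually lies in the first two sectors, where $\partial_u\varphi=\sigma v$. By Lemma 5.1 (b), $|\partial_u\varphi(z_i^k)|=O(|\varphi(z_i^k)|)$, so $\gamma_i^k\to0$. Likewise $\nu_i^k\to0$ for $i\in I_{0+}$, and $\lambda_i^k\to0$ for $i\notin I_g$.

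If $(\lambda^k,\mu^k,\gamma^k,\nu^k)$ were unbounded, we could divide the gradient condition by its norm and pass to a limit. Since $\lambda_i^k\ge-\varepsilon_k$, this would contradict MPEC-MFCQ. So, on a subsequence, these vectors converge to multipliers $(\lambda,\mu,\gamma,\nu)$ of weak stationarity. Now fix $i\in I_{00}$.

*Case 1: $(\hat\gamma_i^k,\hat\nu_i^k)\to0$.* Since $\delta_i^k\ge-\varepsilon_k$, Lemma 5.1 (a) gives $(\gamma_i,\nu_i)\in D_\kappa$.

*Case 2: On a subsequence, one of these two multipliers, say $\hat\nu_i^k$, stays away from zero.* Then $H_i(x^k)=O(\varepsilon_k)=o(t_k)$, so the smaller entry of $z_i^k$ is eventually at most $-t_k/2$. Lemma 5.1 (b) yields

$$\|\delta_i^k\nabla\varphi(z_i^k)\|\le|\delta_i^k|\,\|z_i^k\|\le\frac{2|\delta_i^k\varphi(z_i^k)|}{ct_k}\le\frac{2\varepsilon_k}{ct_k}\to0.$$

Hence $(\gamma_i,\nu_i)\in\mathbb R^2_+$. In both cases the pair belongs to $C_\kappa$.

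(b) Part (a) applies with $\varepsilon_k=\tau_k$. It remains to exclude $\gamma_i,\nu_i<0$ for some $i\in I_{00}$. Such an index falls under Case 1. Dropping the indices $i$ and $k$, we see that $\delta\nabla\varphi(z)$ converges to a vector with two positive entries.

Now $\partial_u\varphi\le0$ for $v<0\le u$, and symmetrically for $\partial_v\varphi$. Since $\delta>0$ and $\varphi(z)<0$, both entries of $z$ are eventually negative. There $\varphi(z)=-\frac12\|z\|^2$ and $\delta=2\tau/\|z\|^2$. As $\delta\|z\|$ has a positive limit,

$$\|z\|=O(\tau)=o(t)\qquad\text{and}\qquad\delta\ge c'/\tau\quad\text{for some }c'>0.$$

Freeze all adapted coordinates except $(a_i,b_i)$, and let $\hat B$ be $B$ without the term $-\tau\log(-\varphi(z))$. Stationarity gives $\nabla\hat B=\delta z$.

For $j\in I_{+0}$, the slack of the $\varphi$-constraint equals $y_j(\sigma(G_j-t)-\frac12\beta y_j)$, where $y_j=t-b_j$ is frozen. Its logarithm thus has bounded second derivatives, and the same holds for $j\in I_{0+}$. Since $a_i,b_i\ge t/2$, we obtain

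$$\|\nabla^2\hat B\|=O(1+\tau/t^2)=o(1/\tau).$$

Move $z$ with unit speed along the circle of radius $\|z\|$ around the origin. The omitted term is constant, and the acceleration is $-z/\|z\|^2$. The second derivative of $B$ is therefore $-\delta+o(1/\tau)<0$, contradicting local minimality. $\square$

For $\varphi^{KS}$, part (a) says that each biactive pair satisfies $\gamma_i,\nu_i\ge0$ or $\gamma_i+\nu_i\le0$. In contrast to the refinements in [7, Theorem 7.3], no condition on the location of the iterates is needed. By Example 4.5, the constant $\kappa(\sigma)$ is the smallest possible one for every $\sigma$.

## 6 Path Following and Newton's Method

In this section $\varphi=\varphi^{KS}$, $u:=x_1-t$, and $y:=t-x_2$. Where $u>y>0$, we have $\log(-\varphi)=\log u+\log y$. On this region, the barrier function coincides with that of the convex constraints $x_1\ge0$, $x_1\ge t$, $0\le x_2\le t$, which describe one arm of the L.

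The first example shows that a continuation method can be trapped even if it starts on the central path to the global solution of its first subproblem.

**Example 6.1** For $\eta>0$ consider

$$\min\ \tfrac12(x_1-2x_2+1)^2+\tfrac\eta2(x_2-2)^2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.$$

The only C-stationary point is the global solution. It lies on the $x_2$-axis and has value at most $f(0,\frac12)=9\eta/8$. The origin has value $\frac12+2\eta$ and multipliers $(1,-2-2\eta)$.

For $t\in(0,\frac52]$ and $\tau>0$, let $x(t,\tau)$ minimize the strongly convex function $f-\tau\log(x_1x_2uy)$ over $x_1>t$, $0<x_2<t$. It depends smoothly on $(t,\tau)$ and satisfies

$$\partial_{x_1}f=\frac\tau{x_1}+\frac\tau u,\qquad\frac\tau y=\frac\tau{x_2}+2\partial_{x_1}f+\eta(2-x_2).$$

If $x_2\le2$, these equations give $u>2y$. If $x_2>2$, then $\partial_{x_1}f>0$ gives $x_1+x_2>3x_2-1>5\ge2t$. In both cases $u>y$. Hence $x(t,\tau)$ is a local minimizer of $\mathrm{BP}^\varphi(t,\tau)$ with positive definite Hessian.

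For $t\in[2,\frac52]$ and $\tau\downarrow0$, estimate (3) shows that $x(t,\tau)$ tends to $(3,2)$, the global solution of $\mathrm{NLP}^\varphi(t)$. The same estimate gives $f(x(t,\tau))\le f(t,0)+4\tau$, so $x(t,\tau)\to0$ as $(t,\tau)\to(0,0)$.

Following these minimizers along any parameter curve in $(0,\frac52]\times(0,\infty)$ that tends to $(0,0)$ thus leads to the origin without meeting a singularity. The ratio of its value to the optimal one is unbounded as $\eta\downarrow0$.

The next result concerns actual iterates. It allows arbitrary updates of the barrier parameter in $(0,\frac12]$, and any damped step within a fixed fraction of the Dikin ellipsoid. Let

$$W(t):=\{x\mid t/2\le x_2<t,\ x_1+x_2>2t\}.$$

**Theorem 6.2** *Let $\Delta\in(0,1)$, and consider (6) with $0<\rho<\frac{1-\Delta}{3(1+\Delta)}$. Let $t_0\in(0,\frac12]$, $x^0\in W(t_0)$, and $x^{k+1}=x^k+\alpha_kd^k$, where*

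- *$d^k$ is the Newton direction of $\mathrm{BP}^\varphi(t_k,\tau_k)$ at $x^k$ for some $\tau_k\in(0,\frac12]$;*
- *$\alpha_k\in[0,1]$ satisfies $\alpha_k^2(d^k)^T\nabla^2B(x^k)d^k\le\Delta^2\tau_k$;*
- *$t_{k+1}\in(0,t_k]$ is any value for which $x^{k+1}$ is strictly feasible.*

*Then $x^k\in W(t_k)$ for all $k$. In particular, $f(x^k)>-t_k$, whereas the MPEC and all relaxed problems have the optimal value $-1$.*

**Proof:** Consider one step from a point of $W(t)$, so that $0<y\le t/2$ and $u>y$. Near this point, up to a constant,

$$B=\rho u+y-\tau\big[\log u+\log(u+t)+\log y+\log(t-y)+\log(1-t+y)\big].$$

Put $p_1:=u/(u+t)$, $p_2:=y/(t-y)$, and $p_3:=y/(1-t+y)$. Then $0<p_1<1$, $0<p_3\le p_2\le1$, and $p_3\le2y\le y/\tau$. The Newton direction satisfies

$$\frac{d_u}u=\frac{1+p_1-\rho u/\tau}{1+p_1^2}\ge1-\frac{\rho u}\tau,$$

$$\frac{d_y}y=\frac{1-p_2+p_3-y/\tau}{1+p_2^2+p_3^2}\le\min\Big\{1-\frac y{3\tau},\ \frac{1-p_2}{2p_2}\Big\}.$$

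The step size rule gives $\alpha|d_u|\le\Delta u$ and $\alpha|d_y|\le\Delta y$. So the new values $u^+,y^+$ are positive. Also $y^+\le y(1+p_2)/(2p_2)=t/2$.

If $u/y\le1/(3\rho)$, then $d_u/u\ge d_y/y$, and hence $u^+/y^+\ge u/y>1$. Otherwise,

$$\frac{u^+}{y^+}\ge\frac{1-\Delta}{1+\Delta}\cdot\frac1{3\rho}>1.$$

Thus $x^{k+1}\in W(t_k)$. Since $x_1^{k+1}>t_k\ge t_{k+1}$, strict feasibility for $t_{k+1}$ forces $x_2^{k+1}<t_{k+1}$. The other two inequalities defining $W$ persist when $t$ decreases. $\square$

## 7 The Number of Barrier Limits

Call $x^*$ a *barrier limit* of a relaxation if it is a limit of local minimizers of its barrier problems for some $t_k\downarrow0$ and $\tau_k=o(t_k)$. The sum of $q$ independent copies of Example 6.1 has a single C-stationary point, but by Theorem 4.4 all of its $2^q$ weakly stationary points are barrier limits for $\varphi^{KS}$. We now show that an exponential gap also occurs on average.

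Consider

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad0\le x_{2i-1}\perp x_{2i}\ge0\quad\forall i=1,\dots,q\tag{8}$$

on $\mathbb R^{2q}$ with random data. We assume that

- $Q$ is symmetric positive definite;
- conditionally on $Q$, the vector $c$ has a density;
- $(VQV^T,Vc)$ has the same law as $(Q,c)$ for every block diagonal matrix $V$ consisting of $q$ planar rotations.

An example is the objective $\frac12\|Ax-d\|^2$, where $A$ has at least $2q$ rows and all entries of $A$ and $d$ are independent standard Gaussian variables.

**Lemma 7.1** *Let $K$ be a Borel cone covering the fraction $\omega$ of the unit circle. The expected number of $K$-stationary points of (8) is $(1+\omega)^q$.*

**Proof:** Choose a set $J$ of pairs, and one free coordinate in each pair outside $J$. Let $E$ be the subspace on which all other coordinates vanish, and let $x_E$ minimize $f$ on $E$. The $K$-stationary points with $I_{00}=J$ are exactly those $x_E$ whose free coordinates are positive and for which the blocks of $\nabla f(x_E)$ indexed by $J$ lie in $K$.

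For fixed $Q$, the map from $c$ to the free coordinates of $x_E$ and the remaining coordinates of $\nabla f(x_E)$ is a linear bijection. So all these numbers are almost surely nonzero.

Let $V$ have independent blocks, namely uniform rotations for $i\in J$ and $\pm I$ with equal probability for $i\notin J$. Then $VE=E$, and the transformed problem has the minimizer $Vx_E$ on $E$, with gradient $V\nabla f(x_E)$. Averaging over $V$ shows that the event above has probability $\omega^{|J|}2^{-(q-|J|)}$. There are $2^{q-|J|}$ subspaces for each $J$, and $\sum_J\omega^{|J|}=(1+\omega)^q$. $\square$

Recall that the relaxation by Kadrani et al. uses the constraints $G_i\ge-t$, $H_i\ge-t$, and $(G_i-t)(H_i-t)\le0$.

**Theorem 7.2** *In this model, the expected number of local minimizers of (8) is $(5/4)^q$. The expected numbers of barrier limits are as follows.*

| Relaxation | Expected number of barrier limits |
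|---|---|
| Scholtes | $(5/4)^q$ |
| L-shaped with $\varphi_\sigma$ | $\big(\frac54+\frac1\pi\arctan\kappa(\sigma)\big)^q$ |
| L-shaped with $\varphi^{KS}$ | $(3/2)^q$ |
| Kadrani et al. | $(7/4)^q$ |

*Almost surely, each barrier limit for $\varphi_\sigma$ is a barrier limit for every $\sigma$-regular function.*

**Proof:** MPEC-LICQ holds everywhere, so local minimizers are strongly stationary [14]. Conversely, strongly stationary points are strict local minimizers by strict convexity. Lemma 7.1 with $\omega=\frac14$ gives the first claim.

For the relaxation by Scholtes, barrier limits are M-stationary by Theorem 3.1, and the corresponding cone also has $\omega=\frac14$. Conversely, let $x^*$ be a strict local minimizer. Take $\tau=t^2$ and minimize $B$ over the strictly feasible points of a small closed ball around $x^*$. On this ball, $B\ge f-O(\tau)$. Replacing the zero entries of $x^*$ by $t^2$ gives a strictly feasible point at which $B\to f(x^*)$. The minimizers therefore converge to $x^*$, which is thus a barrier limit.

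Every weakly stationary point of (8) is a tight minimizer. By Theorem 4.4, all $T_\kappa$-stationary points are barrier limits for every $\sigma$-regular function. By Theorem 5.2 (b), all barrier limits for $\varphi_\sigma$ are $\overline{T_\kappa}$-stationary. Both cones have $\omega=\frac14+\frac1\pi\arctan\kappa$, so the two sets of points coincide almost surely. This proves the second and third rows and the last assertion.

For the relaxation by Kadrani et al., the strictly feasible set consists of $2^q$ disjoint open boxes. In each pair, one coordinate exceeds $t$ and the other lies in $(-t,t)$. On each box, $B$ is the barrier function of a strictly convex quadratic program with $4q$ inequalities, so it has exactly one local minimizer $x$.

Let $\bar x$ minimize $f$ on the corresponding branch of (8), and let $\mathbf 1$ be the vector of ones. Then (3) gives $f(x)\le f(\bar x+t\mathbf 1)+4q\tau$, and hence $x\to\bar x$ as $t,\tau\to0$. The barrier limits are thus the minimizers of the branches. These are the $K$-stationary points for $K=\{\max\{\gamma,\nu\}\ge0\}$, which has $\omega=\frac34$. $\square$

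## 8 Final Remarks

The loss of C-stationarity found in [6, 7] occurs along local minimizers of the classical barrier function. Among $\sigma$-regular descriptions of the L-shaped set, the best guarantee for approximate KKT-points is exactly $C_{\kappa(\sigma)}$-stationarity. Since $\kappa(\sigma)\ge(\sqrt2-1)\sigma$, one can approach C-stationarity within this class only by letting the conditioning of the NCP-function deteriorate in proportion. In the model of Section 7, the two relaxations with the better exact theory have exponentially more barrier limits on average than the one by Scholtes.

The attraction results concern the barrier of the constraints as stated. They do not cover SQP methods, solvers that enlarge the right-hand sides of the constraints, or NCP-functions outside Definition 4.1. Theorem 7.2 counts possible limits, and the probability that a particular run ends at a spurious one remains open.
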